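\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Csc}{C_{\mathrm{sc}}}
\newcommand{\Cnc}{C_{\mathrm{nc}}}
\newcommand{\Cr}{C_{\mathrm{r}}}

\begin{document}

\title{State Communication at Zero Capacity: The Distortion Floor of Symmetrizable Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint message and state communication without shared randomness is studied for finite channels with an i.i.d.\ state and an unconstrained jammer. A jammer that can imitate the transmitter reduces the capacity to zero. We ask how well the state can still be estimated. We define a single-letter distortion floor, the largest Chebyshev radius of a tuple of states that the jammer can make indistinguishable, and prove that no code goes below it. Our main result is that deterministic codes attain this floor, together with the smallest possible list size for the message, at every positive rate below $\max\min I(X,S;Y)-H(S)$ under the average error criterion. This holds for strictly causal, causal and noncausal encoders, and for jammers that observe nothing, the whole state, or any letterwise function of it. Against a jammer that knows the state, the worst attack need not be a symmetric one. As a special case, we obtain the capacity of joint message and lossless state communication. For a jammer without state information we also give single-letter bounds when the channel is too weak to carry the state losslessly. They meet for channels with forged packets as the packets grow long.
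\end{abstract}

\section{Introduction}
In integrated sensing and communication, one signal has to deliver both data and knowledge of the environment. The information-theoretic model for this task is a channel with a random state that the encoder observes and the receiver wants to estimate. The trade-off between the two goals was studied for noncausal observation in \cite{sutivong,kim} and for causal and strictly causal observation in \cite{choudhuri}.

Jamming is modeled by the arbitrarily varying channel (AVC) \cite{bbt}. Without shared randomness, the average error capacity of an AVC is either zero or equal to its random code capacity \cite{ahlswede}. It is zero exactly when the channel is symmetrizable, that is, when the jammer can act as a second transmitter that the receiver cannot tell from the first \cite{ericson,cn}. The number of transmitters that can be imitated determines the smallest list size at which positive rates are possible \cite{bnp,hughes}; see \cite{zjb} for constrained channels. Correlated sources \cite{ac} and interference known to the transmitter \cite{sg} can help against imitation. Message transmission with shared randomness against a jammer that knows the state is treated in \cite{bdp}.

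Chen and Boche \cite{cb} combined the two models. They gave lower bounds on the capacity--distortion function of deterministic codes under nonsymmetrizability assumptions, and left two matters open. First, they observed that on a symmetrizable channel the output still says something about the state, but did not determine how much can be learned. Second, they asked what average error codes can achieve when the jammer knows the state. Other work on estimation under jamming avoids the first question. The source--channel theorems of \cite{vk} assume a nonsymmetrizable channel, and in \cite{remote} the link from the encoder to the decoder is noiseless. We know of no earlier characterization of the optimal distortion over a general class of symmetrizable channels.

This paper answers both questions whenever the worst-case mutual information is large enough to carry the message and the state. In that range noise is no obstacle, and all remaining distortion is caused by imitation. We show that the optimal distortion is a single-letter quantity $D^*$, computable by finitely many linear programs. The jammer may observe the state through any memoryless channel whose posterior distributions are linearly independent.

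The answer is simplest for a jammer without state information. Let $L^*-1$ be the number of input--state pairs that it can imitate at once. Then
\begin{align}\label{eq:intro}
D^*=\E\Big[\min_{\hat s}\frac1{L^*}\sum_{l=1}^{L^*}d(S_l,\hat s)\Big],
\end{align}
where $S_1,\dots,S_{L^*}$ are independent copies of the state. Under squared error, the receiver thus removes exactly a fraction $1/L^*$ of the variance, although for $L^*\ge2$ the capacity is zero. A jammer with state information can also correlate the forged states with the true one. Symmetrization, the standard attack in AVC theory, can then be strictly suboptimal.

List decoding alone does not give \eqref{eq:intro}. The distortion depends on how the wrong entries of the list are related to the correct one, and a bound on the list size says nothing about this. We construct list codes whose wrong entries are confined to a bounded set that is fixed by what the jammer knows and does. The receiver tests the entries against the channel output and returns a center of those that pass.

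We do not determine the optimal distortion in general outside the range above. For pure state communication against a jammer without state information, we bound it by a new distortion--rate function. The bound is asymptotically tight for channels with forged packets.

Section \ref{sec:results} contains the model and the theorems. Section \ref{sec:examples} evaluates them for adder and packet channels, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Models and Results}\label{sec:results}
All alphabets are finite and logarithms are binary. We write $\mathcal P(\mathcal X)$ for the set of distributions on $\mathcal X$, $[a:b]$ for the integers from $a$ to $b$, $[a]^+=\max\{a,0\}$, and $\|\cdot\|$ for the $\ell_1$ norm. The type of $x^n$ is $P_{x^n}$. Bold letters denote tuples $\bs=(s_1,\dots,s_\ell)$ with one entry for each real or imitated transmitter, and $\bs_{-l}$ is the tuple with entry $l$ deleted.

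\subsection{Channel Model}
The channel $W(y|x,s,j)$ is memoryless, with input $x$, state $s$ and jamming symbol $j$. The pairs $(S_i,Z_i)$ are i.i.d.\ with law $Q_{SZ}$, whose marginals have full support. The jammer knows the code and observes $Z^n$ noncausally. A \emph{jamming strategy} is an arbitrary kernel $\sigma(j^n|z^n)$. The jammer is \emph{oblivious} if $Z$ is constant, which is the model of \cite{cb}, and \emph{state-aware} if $Z=S$. Our achievability results use the condition
\begin{align}\label{eq:A}
\text{the vectors } Q_{SZ}(\cdot,z),\ z\in\mathcal Z,\ \text{are linearly independent.}\tag{A}
\end{align}
It holds whenever $Z$ is a function of $S$, and whenever $Q_{Z|S}$ is an invertible matrix.

The distortion function is $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$, and $d(s^n,\hat s^n)=\sum_i d(s_i,\hat s_i)$.

\begin{definition}
An $(n,R,L)$ code consists of
\begin{itemize}
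\item a message set $\mathcal M=[1:\lceil2^{nR}\rceil]$;
\item an encoder, which is strictly causal if $x_i=f_i(m,s^{i-1})$, causal if $x_i=f_i(m,s^i)$, and noncausal if $x_i=f_i(m,s^n)$;
\item a decoder $g$ that maps $y^n$ to a set of at most $L$ messages;
\item an estimator $h:\mathcal Y^n\to\hat{\mathcal S}^n$.
\end{itemize}
\end{definition}
All these maps are deterministic. Ordinary decoding is the case $L=1$. The estimator outputs a single sequence for every $L$.

\begin{definition}
A triple $(R,L,D)$ is achievable under the average error criterion if, for every $\epsilon>0$ and all large $n$, some $(n,R,L)$ code satisfies
\begin{align*}
\Pr\{M\notin g(Y^n)\}\le\epsilon,\qquad \tfrac1n\E[d(S^n,h(Y^n))]\le D+\epsilon
\end{align*}
for every jamming strategy. Here $M$ is uniform and independent of $(S^n,Z^n,J^n)$. Under the maximal error criterion, both inequalities must hold conditionally on $M=m$ for every $m$. For $R=0$, called pure state communication, we simply say that $D$ is achievable.
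\end{definition}

Three rates appear in the results:
\begin{align*}
\Cr&=\max_{Q_X}\min_{Q_{J|Z}}I(X;Y),\\
\Csc&=\max_{Q_X}\min_{Q_{J|Z}}I(X,S;Y)-H(S),\\
\Cnc&=\max_{Q_{X|S}}\min_{Q_{J|Z}}I(X,S;Y)-H(S).
\end{align*}
The joint law is $Q_{SZ}Q_XQ_{J|Z}W$ in the first two lines and $Q_{SZ}Q_{X|S}Q_{J|Z}W$ in the third. For independent $X$ and $S$ we have $I(X,S;Y)-H(S)=I(X;Y)-H(S|X,Y)$, and so
\begin{align}\label{eq:order}
\Cr-H(S)\le\Csc\le\Cr.
\end{align}

\subsection{Confusable States}
An AVC $W(y|a,j)$ is \emph{$k$-symmetrizable} \cite{hughes} if there is a kernel $T$ such that $\sum_jT(j|a_1,\dots,a_k)W(y|a_0,j)$ is symmetric in $a_0,\dots,a_k$. Its \emph{symmetrizability} is the supremum of such $k$. Ordinary symmetrizability is the case $k=1$. For estimation we need a notion that also records how the forged states are coupled.

\begin{definition}[Confusability]
A law $\pi\in\mathcal P(\mathcal S^\ell)$ is confusable if there are a channel $\widetilde W(y|\bx,\bs)$ and kernels $A_l,T_l$, $l\in[1:\ell]$, such that
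\begin{align}\label{eq:conf}
\sum_{z,j}Q_{SZ}(s_l,z)A_l(\bs_{-l}|z)T_l(j|z,\bx_{-l},\bs_{-l})W(y|x_l,s_l,j)=\pi(\bs)\widetilde W(y|\bx,\bs)
\end{align}
for all $l,\bx,\bs,y$. The set of these laws is denoted by $\Pi_\ell$.
\end{definition}
On the left of \eqref{eq:conf}, transmitter $l$ is the real one. The jammer forges the other states with $A_l$ and chooses its symbol with $T_l$. The right side does not reveal $l$. Neither $\pi$ nor $\widetilde W$ is required to be symmetric. Note that $\Pi_1=\{Q_S\}$.

\begin{definition}[Distortion floor]
The Chebyshev radius of $\pi\in\mathcal P(\mathcal S^\ell)$ is
\begin{align}\label{eq:radius}
r(\pi)=\min_{Q_{\hat S|\mathbf S}}\max_l\E[d(S_l,\hat S)]
=\max_{\lambda\in\mathcal P([1:\ell])}\E\Big[\min_{\hat s}\sum_l\lambda_ld(S_l,\hat s)\Big],
\end{align}
where $\mathbf S\sim\pi$. The list threshold and the distortion floor are
\begin{align*}
L^*=\sup\{\ell:\Pi_\ell\neq\emptyset\},\qquad D^*=\sup\{r(\pi):\pi\in\Pi_\ell,\ \ell\ge1\}.
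\end{align*}
\end{definition}
The two forms in \eqref{eq:radius} agree by the minimax theorem. The same duality is used for Hamming radii of lists in \cite{abp}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $\Pi_\ell$ is a polytope, and it is nonempty if and only if $\ell\le L^*$.
\item If $\Cr>0$, then $L^*\le(\log|\mathcal Y|)/\Cr$.
\item For an oblivious jammer, $\Pi_\ell=\{Q_S^\ell\}$ for $\ell\le L^*$, and $L^*-1$ is the symmetrizability of $W$ as an AVC with input $(x,s)$.
\item If $W$ does not depend on $s$, then $L^*-1$ is the symmetrizability of $W(y|x,j)$, and $\widetilde W$ can be chosen not to depend on $\bs$. If also $Z=S$, then for $\ell\le L^*$ the set $\Pi_\ell$ consists of all laws whose marginals equal $Q_S$.
\end{enumerate}
\end{lemma}
See Appendix \ref{app:basic} for the proof. The radius is convex and continuous in $\pi$. Hence, for $\Cr>0$, one finds $D^*$ by solving the linear program \eqref{eq:radius} at the vertices of finitely many polytopes.

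\subsection{Main Results: The Distortion Floor}
We begin with the converse, which does not need \eqref{eq:A}.

\begin{theorem}\label{thm:converse}
Let $\pi\in\Pi_\ell$ and consider any $(n,R,L)$ code. There is a jamming strategy under which $\frac1n\E[d(S^n,h(Y^n))]\ge r(\pi)$. There is also one under which
\begin{align*}
\Pr\{M\notin g(Y^n)\}\ge1-\frac L\ell-\binom\ell2\frac1{|\mathcal M|}.
\end{align*}
Both claims remain true if the encoder and the receiver have private randomness.
\end{theorem}
Appendix \ref{app:converse} gives the proof. The main result says that the jammer can do nothing worse.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. Let $0\le R<\Csc$ if the encoder is strictly causal, and $0\le R<\Cnc$ if it is causal or noncausal. Then $L^*$ is finite and the following hold.
\begin{enumerate}
\item For $R>0$, the triple $(R,L,D)$ is achievable under the average error criterion if and only if
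\begin{align*}
L\ge L^*\quad\text{and}\quad D\ge D^*.
\end{align*}
\item If $H(S|Z)>0$, the same is true under the maximal error criterion, and for $R=0$ the distortion $D$ is achievable if and only if $D\ge D^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. It also shows that the distortion exceeds $D^*+\epsilon$ only with vanishing probability. The scheme has three steps.

First, the encoder feeds the message and the past states into a tree code selected by a short private key. This leaves the receiver with a set of candidates of small exponential size, each consisting of a key, a message and a whole state sequence.

Second, the encoder names the true candidate in a short final block. The jammer may imitate this block. The code ensures, however, that the wrong candidates that are accepted belong to a set of bounded size that does not depend on the key, or on the state beyond $Z^n$.

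Third, each accepted candidate specifies the inputs and states of the first block. The receiver keeps a candidate if it can explain the output of that block, and all the other candidates, as the work of a jammer. The true candidate passes. The joint type of the states of all the candidates that pass is nearly confusable, so some sequence is within about $D^*$ of every one of them.

\begin{corollary}\label{cor:oblivious}
For an oblivious jammer and finite $L^*$, the floor is given by \eqref{eq:intro}. For real states and squared error, with $\hat{\mathcal S}$ containing all averages of $L^*$ states, it equals $(1-1/L^*)\operatorname{Var}(S)$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:basic}. The radius $r(Q_S^\ell)$ is nondecreasing in $\ell$, since weights may be zero. The function of $\lambda$ in \eqref{eq:radius} is concave and symmetric, so uniform weights are optimal. For squared error the best $\hat s$ is the sample mean.
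\end{proof}

With enough bandwidth, the floor is reached on every channel with $\Cr>0$.

\begin{corollary}\label{cor:tail}
Assume \eqref{eq:A} and $\Cr>0$. Let the $n$ channel uses be followed by $\lfloor\tau n\rfloor$ further uses, $\tau>0$, whose states need not be estimated. Then the conclusions of Theorem \ref{thm:main} hold for all three kinds of encoder whenever $0\le R<\Csc+\tau\Cr$.
\end{corollary}

Next, take Hamming distortion and define the \emph{lossless capacity} as the supremum of the $R>0$ for which $(R,1,0)$ is achievable, or zero if there is none.

\begin{corollary}\label{cor:lossless}
Assume \eqref{eq:A}. Under the average error criterion, the lossless capacity is zero if $\Pi_2\ne\emptyset$. Otherwise it is $[\Csc]^+$ for strictly causal encoders and $[\Cnc]^+$ for causal and noncausal encoders. If $H(S|Z)>0$, the same holds under the maximal error criterion.
\end{corollary}
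Both corollaries are proved in Appendix \ref{app:main}.

\begin{remark}
We compare Corollary \ref{cor:lossless} with earlier results.
\begin{itemize}
\item For $|\mathcal J|=1$, the thresholds $\Csc$ and $\Cnc$ are those of \cite{kim,choudhuri}.
\item The bound in \cite[Cor.~1]{cb} minimizes $I(X;Y)$ and $-H(S|X,Y)$ over two separate jamming distributions. For strictly causal encoders a single minimization is enough.
\item For an oblivious jammer and $H(S)>0$, the two error criteria give the same lossless capacity as defined here, in contrast to the gap asserted in \cite[Sec.~III]{cb}. The state supplies the encoder with private randomness, whose effect on the maximal error is known from \cite{ahlswede}.
\item For a state-aware jammer the criteria do differ, which answers the closing question of \cite{cb}. Let $Y=X+J \bmod 3$ with $\mathcal X=\mathbb Z_3$ and $\mathcal J=\{0,1\}$, and let $H(S)<\log\frac32$. This channel is not symmetrizable and $\Cr=\log\frac32$, so the average error lossless capacity is positive. Under the maximal error criterion the jammer knows the codeword. It can map any two codewords to the same output, and the capacity is zero.
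\end{itemize}
\end{remark}

\subsection{Main Results: Limited Rate}
We now let the jammer be oblivious and drop the requirement that the channel can carry $H(S)$. Consider a time-sharing variable $V$ independent of $S$ and a test channel $Q_{U|SV}$, on arbitrary finite alphabets. Let $(S_l,U_l)$, $l\in[1:\ell]$, be conditionally independent copies of $(S,U)$ given $V$. Define
\begin{align}\label{eq:Delta}
\Delta_\ell(\rho)=\inf_{I(S;U|V)\le\rho}\E\Big[\min_{\hat s}\frac1\ell\sum_{l=1}^\ell\E[d(S_l,\hat s)\mid U_l,V]\Big].
\end{align}
The function $\Delta_1$ is Shannon's distortion--rate function. By time sharing, each $\Delta_\ell$ is convex, and hence continuous for $\rho>0$.

\begin{theorem}\label{thm:rate}
Consider pure state communication against an oblivious jammer, with $H(S)>0$ and $\Cr>0$.
\begin{enumerate}
\item The distortion $\Delta_{L^*}(\Cr)$ is achievable with a strictly causal encoder.
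\item If $W$ does not depend on $s$, no distortion below $\Delta_{L^*}(\log|\mathcal X|)$ is achievable, even with a noncausal encoder.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:rate}. One consequence is that, against an oblivious jammer, symmetrizability alone never makes a channel useless for estimation.

\begin{corollary}
Let the jammer be oblivious and $\Cr>0$. Let $D_0=\min_{\hat s}\E[d(S,\hat s)]$ be the distortion of the best constant estimate. If $\E[\min_{\hat s}d(S,\hat s)]<D_0$, then some distortion below $D_0$ is achievable.
\end{corollary}
\begin{proof}
The hypothesis implies $H(S)>0$ and that the best constant is suboptimal for some state $s$. All $S_l$ equal $s$ with positive probability, so \eqref{eq:intro} is below $D_0$. In \eqref{eq:Delta}, take $U=S$ for a small fraction of the time and $U$ constant otherwise.
\end{proof}

\section{Adder and Packet Channels}\label{sec:examples}
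\subsection{Adder Channel}
\begin{example}
Let $Y=X+S+J$, where $X$ is binary, $S$ is Bernoulli$(p)$, and $\mathcal J=[0:a]$ with $a\ge1$. Use Hamming distortion. For $X$ independent of $(S,J)$, the two conditional means of $Y$ differ by one. By compactness, $\Cr$ is bounded below by a positive number depending only on $a$. We fix $0<p\le\frac12$ so small that $\Csc>0$, which is possible by \eqref{eq:order}.

\emph{Oblivious jammer.} By \eqref{eq:conf}, the mean of $\widetilde W(\cdot|\bx,\bs)$ is, for every $l$, the sum of $x_l+s_l$ and a function of $(\bx_{-l},\bs_{-l})$ with values in $[0,a]$. It therefore equals $\sum_k(x_k+s_k)$ plus a constant, which forces $2(\ell-1)\le a$. Conversely, $j=\sum_{k\ne l}(x_k+s_k)$ then satisfies \eqref{eq:conf}. Thus $L^*=\lfloor a/2\rfloor+1$.

For $a=2$ the capacity is zero and the optimal distortion is $p(1-p)$. For $a=1$ the lossless capacity is positive, although the channel averaged over the state is symmetrizable. So nonsymmetrizability of the averaged channel, stated to be necessary in \cite[Sec.~II]{cb}, is not needed.

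\emph{State-aware jammer.} Now the mean is $\sum_kx_k+c(\bs)$ for $\bs$ in the support of $\pi$, and $\sum_{k\ne l}x_k+c(\bs)-s_l$ must lie in $[0,a]$. This forces
\begin{align*}
\ell-1+\max_ks_k-\min_ks_k\le a.
\end{align*}
The choice $j=\sum_{k\ne l}x_k+\max_ks_k-s_l$ shows that every coupling supported on such tuples is confusable. Thus $L^*=a+1$.

For $a=1$, confusable states are equal and $D^*=0$. At rates $0<R<\Csc$ the receiver then recovers the state losslessly, but can only narrow the message down to two candidates. For $a\ge2$, a coupling with $S_1S_2=0$ gives $D^*=p$, and no code improves on the constant estimate.
\end{example}

\subsection{Packet Channel}
Let $\mathcal X=\{0,1\}^B$ with $2^B>\ell$. In each channel use the jammer adds $\ell-1$ packets of its choice, and the receiver gets the $\ell$ packets as an unordered multiset. The jammer can clearly imitate $\ell-1$ transmitters. It cannot imitate $\ell$, since an output cannot contain $\ell+1$ distinct inputs. Hence $L^*=\ell$. Also $\Cr\ge B-\log\ell$, because $H(X|Y)\le\log\ell$.

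\begin{example}[All rates]
Let the jammer be oblivious, and let each state consist of $k$ i.i.d.\ samples of a nonconstant source, with distortion averaged over the samples. Write $\Delta_\ell$ for the function \eqref{eq:Delta} of one sample. By Theorem \ref{thm:rate} and the last paragraph of Appendix \ref{app:rate}, the least achievable distortion lies between
\begin{align*}
\Delta_\ell\Big(\frac Bk\Big)\quad\text{and}\quad\Delta_\ell\Big(\frac{B-\log\ell}k\Big).
\end{align*}
It therefore converges to $\Delta_\ell(\rho)$ as $k\to\infty$ with $B/k\to\rho>0$.

The classical quantizer is not optimal here. Take a uniform bit, Hamming distortion and $\ell=2$. In \eqref{eq:Delta}, the binary symmetric test channel with crossover probability $\delta$ gives $\frac14+\frac\delta2$. The erasure test channel of rate $\rho$ gives $\frac14+\frac14(1-\rho)^2$. At rate $0.9$ these values are about $0.2565$ and $0.2525$.
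\end{example}

\begin{example}[The worst attack is asymmetric]
Take $\ell=2$ and $B=3$. Let $S$ be uniform on $\mathbb Z_3$ and $d(s,\hat s)=(\hat s-s)\bmod3\in\{0,1,2\}$. Then $\Csc\ge2-\log3>0$. Two distinct states can always be written as $s$ and $s+1$. If they have weights $\lambda$ and $1-\lambda$, the least weighted distortion is $\min\{\lambda,2(1-\lambda)\}$.

For an oblivious jammer this gives $D^*=\frac13$. For a state-aware jammer all couplings are confusable, and $D^*=\frac23$, attained by $S_2=S_1+1$ and $\lambda=\frac23$. For an exchangeable $\pi$, uniform weights are optimal and $r(\pi)\le\frac12$. A theory based on symmetrization would therefore give the wrong value.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Imitation destroys the capacity of a channel, but its effect on estimation is graded. Under \eqref{eq:A}, and at positive rates below the lossless threshold, that effect is exactly the largest Chebyshev radius of a confusable law of states.

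Three questions remain open. The first is the optimal distortion above the threshold, where we have only bounds. The second is whether $D^*$ is still the answer when \eqref{eq:A} fails. The third is pure state communication with a deterministic encoder and a state-aware jammer, in which case the jammer knows the codeword.

\appendices
\section{Auxiliary Lemmas}
Besides the lemmas below, we use Hoeffding's inequalities for independent sums and for sampling without replacement \cite{hoeffding}, the covering lemma \cite{ek}, and privacy amplification by universal hashing \cite{bbcm}. The first lemma is Ahlswede's elimination argument \cite{ahlswede}.

\begin{lemma}\label{lem:keys}
Let $\Xi$ be a random code, and let $e(\Xi,\omega)\in[0,1]$, where $\omega$ ranges over a set of size $2^{O(n)}$. If $\max_\omega\E[e(\Xi,\omega)]\to0$, there are realizations $\xi_1,\dots,\xi_{n^2}$ with $\max_\omega n^{-2}\sum_ke(\xi_k,\omega)\to0$.
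\end{lemma}
\begin{proof}
Draw them independently. For each $\omega$, the average exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. Apply the union bound.
\end{proof}

\begin{lemma}[Decoding metrics]\label{lem:metric}
Let $Q_X$ have full support, and let $\E_{z,j}$ denote expectation under $Q_X(x)Q_{S|Z}(s|z)W(y|x,s,j)$.
\begin{enumerate}
\item If $\theta<\min_{Q_{J|Z}}I(X,S;Y)-H(S)$, there is a real function $\mu$ with
\begin{align*}
\sum_{x,s}Q_X(x)2^{\mu(x,s,y)}=1\ \ \forall y,\qquad\sum_zQ_Z(z)\min_j\E_{z,j}[\mu(X,S,Y)]>\theta.
\end{align*}
\item If $\theta<\min_{Q_{J|Z}}I(X;Y)$, there is a real function $\nu$ with
\begin{align*}
\sum_xQ_X(x)2^{\nu(x,y)}=1\ \ \forall y,\qquad\sum_zQ_Z(z)\min_j\E_{z,j}[\nu(X,Y)]>\theta.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\begin{align*}
I(X,S;Y)-H(S)=H(X)-H(X,S|Y)=\sup_\beta\E\Big[\log\frac{\beta(X,S|Y)}{Q_X(X)}\Big],
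\end{align*}
where $\beta$ runs over strictly positive kernels. The expectation is continuous, concave in $\beta$, and linear in $Q_{J|Z}$, which ranges over a compact convex set. By the minimax theorem \cite{sion}, one $\beta$ makes it exceed $\theta$ for all $Q_{J|Z}$. Put $\mu=\log(\beta/Q_X)$. The second claim follows in the same way with kernels $\beta(x|y)$.
\end{proof}

The next lemma controls the wrong entries of a list. Its conclusion is a list version of non-malleability \cite{dpw}. The proof combines the ordering of codewords used in \cite{cn} with a split into heavy and light outcomes, as in the analysis of random non-malleable codes \cite{cg}.

\begin{lemma}[Confinement of wrong entries]\label{lem:confine}
Let $0<\rho<\Cr$ and $\alpha>0$. There are an integer $N$, numbers $\epsilon_n\to0$ and sets $\mathcal G_n\subseteq\mathcal Z^n$ with $Q_Z^n(\mathcal G_n)\to1$ such that the following holds for all large $n$.

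Let $\mathcal C$ be a finite set. For each $\omega$ in a set of size at most $2^{\alpha n}$, let a joint law of an element $C\in\mathcal C$ and a subset $\Lambda\subseteq\mathcal C$ be given, with
\begin{align*}
|\Lambda|\le2^{n\rho},\qquad\max_c\Pr\{C=c\}\le n^{-3/2}.
\end{align*}
Then there are codewords $x^n(c)$, sets $\mathcal D(c)\subseteq\mathcal Y^n$, and sets $\mathcal B(\omega,z^n,j^n)\subseteq\mathcal C$ of size at most $N$ with this property. Suppose $x^n(C)$ is sent, the jamming sequence is $j^n$, and the states have law $Q^n_{S|Z}(\cdot|z^n)$, independently of $(C,\Lambda)$. Put $\mathcal A=\{c\in\Lambda:Y^n\in\mathcal D(c)\}$. Then for all $\omega$, $j^n$ and $z^n\in\mathcal G_n$,
\begin{align*}
\Pr\big\{C\in\mathcal A\subseteq\{C\}\cup\mathcal B(\omega,z^n,j^n)\big\}\ge\Pr\{C\in\Lambda\}-\epsilon_n.
\end{align*}
\end{lemma}
\begin{proof}
Choose $\delta>0$ and a full-support $Q_X$ with $\theta=\rho+4\delta<\min_{Q_{J|Z}}I(X;Y)$. Take $\nu$ from Lemma \ref{lem:metric}. Draw the codewords independently from $Q_X^n$, and let
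\begin{align*}
\mathcal D(c)=\Big\{y^n:\sum_i\nu(x_i(c),y_i)\ge n\theta\Big\}.
\end{align*}
Fix $\theta'$ strictly between $\theta$ and $\sum_zQ_Z(z)\min_j\E_{z,j}[\nu]$. Let $\mathcal G_n$ consist of the $z^n$ with $\sum_i\min_j\E_{z_i,j}[\nu]\ge n\theta'$. Now fix $(\omega,z^n,j^n)$ with $z^n\in\mathcal G_n$.

\emph{The correct entry.} Let $e_c$ be the probability that $Y^n\notin\mathcal D(c)$ when $x^n(c)$ is sent. As functions of the codebook, the $e_c$ are independent, and their means are exponentially small by Hoeffding's inequality. We have $\sum_c\Pr\{C=c\}^2\le n^{-3/2}$. Hence $\sum_c\Pr\{C=c\}e_c$ exceeds its mean by $n^{-1/8}$ with probability at most $\exp(-2n^{5/4})$.

\emph{The wrong entries.} Order $\mathcal C$, and let $\mathcal F_c$ be generated by the codewords of the elements before $c$. For a given codebook put
\begin{align*}
p_c=\Pr\{C<c,\ c\in\mathcal A\}.
\end{align*}
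This depends only on the codewords up to and including that of $c$. For each $y^n$, Markov's inequality shows that $y^n\in\mathcal D(c)$ with probability at most $2^{-n\theta}$ over the choice of $x^n(c)$. Therefore
\begin{align}\label{eq:gamma}
\E[2^{2n\delta}p_c\mid\mathcal F_c]\le\gamma_c:=2^{-n(\theta-2\delta)}\Pr\{c\in\Lambda\},\qquad\sum_c\gamma_c\le2^{-2n\delta}.
\end{align}
Call $c$ \emph{heavy} if $p_c>2^{-2n\delta}$, and \emph{light} otherwise. Given $\mathcal F_c$, the element $c$ is heavy with probability at most $\gamma_c$. By successive conditioning, the probability that at least $N_0$ elements are heavy is at most
\begin{align*}
\sum_{c_1<\dots<c_{N_0}}\gamma_{c_1}\cdots\gamma_{c_{N_0}}\le2^{-2n\delta N_0}.
\end{align*}
Let $\zeta_c=2^{2n\delta}p_c$ for light $c$ and $\zeta_c=0$ for heavy $c$. Since $\zeta_c\in[0,1]$, we have $2^{\zeta_c}\le1+\zeta_c$. Successive conditioning and \eqref{eq:gamma} give $\E[2^{\sum_c\zeta_c}]\le\prod_c(1+\gamma_c)\le3$. So, except with probability $3\cdot2^{-2^{n\delta}}$,
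\begin{align*}
\sum_{c\text{ light}}p_c\le2^{-n\delta}.
\end{align*}

Repeat this with the order reversed, and let $\mathcal B$ be the set of elements that are heavy for either order. Outside the exceptional events, $|\mathcal B|\le N:=2N_0$ and $\Pr\{\mathcal A\not\subseteq\{C\}\cup\mathcal B\}\le2\cdot2^{-n\delta}$. Choose $N_0$ with $2\delta N_0>\alpha+\log(|\mathcal Z||\mathcal J|)$. A union bound then gives one codebook that works for all $(\omega,z^n,j^n)$.
\end{proof}

Finally we define the receiver's test. Fix $Q_X$ with full support. For $l\in[1:\ell]$, let $\Psi_{\ell,l}$ be the compact set of laws of the form
\begin{align}\label{eq:Psi}
\Gamma(\bx,\bs,y)=Q_X(x_l)\sum_{z,j}Q_{SZ}(s_l,z)F_l(j,\bx_{-l},\bs_{-l}|z)W(y|x_l,s_l,j),
\end{align}
where $F_l$ is any kernel. Given $y^n$ and pairs $(x_k^n,s_k^n)$, $k\in[1:\ell]$, we call pair $l$ \emph{$\eta$-credible} if the joint type of all these sequences is within distance $\eta$ of $\Psi_{\ell,l}$. Marginalizing preserves the form \eqref{eq:Psi} and does not increase distances. So a credible pair stays credible when other pairs are deleted.

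\begin{lemma}[Credible lists]\label{lem:credible}
Assume \eqref{eq:A}. For every $N$ and $\epsilon>0$ there is an $\eta>0$ with the following property. If $1\le\ell\le N+1$ pairs are all $\eta$-credible, then $\ell\le L^*$ and $r(P_{s_1^n,\dots,s_\ell^n})\le D^*+\epsilon$.
\end{lemma}
\begin{proof}
By compactness and the continuity of $r$, it suffices to show that the state marginal $\pi$ of any $\Gamma\in\bigcap_l\Psi_{\ell,l}$ is confusable.

Summing \eqref{eq:Psi} over $y$ shows that $X_l$ has law $Q_X$ and is independent of $(\mathbf X_{-l},\mathbf S)$. This holds for every $l$, so $\Gamma(\bx,\bs)=Q_X^\ell(\bx)\pi(\bs)$. Consequently,
\begin{align*}
\pi(\bs)=\sum_zQ_{SZ}(s_l,z)\,\frac{\sum_jF_l(j,\bx_{-l},\bs_{-l}|z)}{Q_X^{\ell-1}(\bx_{-l})}.
\end{align*}
Fix $\bs_{-l}$ and regard both sides as vectors indexed by $s_l$. The left side does not depend on $\bx_{-l}$. By \eqref{eq:A}, neither does the fraction, which is therefore a kernel $A_l(\bs_{-l}|z)$. Thus
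\begin{align*}
F_l(j,\bx_{-l},\bs_{-l}|z)=Q_X^{\ell-1}(\bx_{-l})A_l(\bs_{-l}|z)T_l(j|z,\bx_{-l},\bs_{-l})
\end{align*}
for some kernel $T_l$. Dividing \eqref{eq:Psi} by $Q_X^\ell(\bx)$ gives \eqref{eq:conf} with $\widetilde W(y|\bx,\bs)=\Gamma(y|\bx,\bs)$.
\end{proof}

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
1) The requirement that the left side of \eqref{eq:conf} be the same for all $l$ is linear in the variables $A_l$ and $A_lT_l$. So are the constraints on these variables, and $\pi$ is a linear function of them. Hence $\Pi_\ell$ is a polytope. Fixing $x_\ell$ and summing \eqref{eq:conf} over $s_\ell$, for $l<\ell$, shows that $\Pi_\ell\ne\emptyset$ implies $\Pi_{\ell-1}\ne\emptyset$.

2) Let $Q_X$ attain $\Cr$, and let $(\mathbf X,\mathbf S,Y)$ have law $Q_X^\ell\pi\widetilde W$. By \eqref{eq:conf}, each $(X_l,Y)$ has the law produced by some $Q_{J|Z}$. The $X_l$ are independent, so
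\begin{align*}
\log|\mathcal Y|\ge I(\mathbf X;Y)\ge\sum_lI(X_l;Y)\ge\ell\Cr.
\end{align*}

3) Summing \eqref{eq:conf} over $y$ gives $\pi(\bs)=Q_S(s_l)A_l(\bs_{-l})$ for every $l$, so $\pi=Q_S^\ell$. With $a_l=(x_l,s_l)$, condition \eqref{eq:conf} becomes
\begin{align}\label{eq:obl}
\widetilde W(y|\mathbf a)=\sum_jT_l(j|\mathbf a_{-l})W(y|a_l,j)\quad\text{for every }l.
\end{align}
The channels $\widetilde W$ that have such representations form a convex set that is invariant under permutations of the inputs. If this set is nonempty, averaging gives a symmetric member, so $W$ is $(\ell-1)$-symmetrizable. Conversely, the symmetric channel in the definition of symmetrizability satisfies \eqref{eq:obl}.

4) Summing \eqref{eq:conf} over $\bs$ gives \eqref{eq:obl} with $a_l=x_l$. As in 3), this is solvable if and only if $W(y|x,j)$ is $(\ell-1)$-symmetrizable. Any solution satisfies \eqref{eq:conf} together with any $\pi$ and $A_l$ such that $\pi(\bs)=\sum_zQ_{SZ}(s_l,z)A_l(\bs_{-l}|z)$ for all $l$. This condition is met by $Q_S^\ell$. For $Z=S$ it is met exactly by the laws with marginals $Q_S$.\hfill$\square$

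\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
The argument extends the attacks of \cite{ericson,hughes}. For $l\in[1:\ell]$, define a strategy $\sigma_l$ as follows. Denote the true message and state sequence by $M_l$ and $S_l^n$. The jammer draws the other $\ell-1$ state sequences letter by letter from $A_l(\cdot|Z_i)$, and draws $\ell-1$ independent uniform messages. It computes $X_k^n=f(M_k,S_k^n)$ for $k\ne l$, and then draws each $J_i$ from $T_l$.

By \eqref{eq:conf}, the joint law of all messages, all states and the output is
\begin{align}\label{eq:joint}
|\mathcal M|^{-\ell}\prod_{i=1}^n\pi(\bs_i)\widetilde W(y_i|\bx_i,\bs_i),
\end{align}
where $\bs_i$ and $\bx_i$ collect the states and inputs at time $i$. This law does not depend on $l$.

Let $\lambda$ attain \eqref{eq:radius}, and use the strategy $\sum_l\lambda_l\sigma_l$. With expectations under \eqref{eq:joint}, the distortion at time $i$ is
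\begin{align*}
\E\Big[\sum_l\lambda_ld(S_{l,i},h_i(Y^n))\Big]\ge\E\Big[\min_{\hat s}\sum_l\lambda_ld(S_{l,i},\hat s)\Big]=r(\pi).
\end{align*}
With uniform $\lambda$ instead, the probability of correct decoding is $\frac1\ell\E|\{l:M_l\in g(Y^n)\}|$. This is at most $L/\ell$ plus the probability that two of the messages coincide.

If the encoder has private randomness, the jammer draws an independent copy of it for each imitated transmitter. The bounds hold for each value of the receiver's randomness.\hfill$\square$

\section{Proof of Theorem \ref{thm:main} and Corollaries \ref{cor:tail} and \ref{cor:lossless}}\label{app:main}
The converse parts of Theorem \ref{thm:main} and Corollary \ref{cor:tail} follow from Appendix \ref{app:converse}, whose distortion bound holds for each letter. For achievability, we first give the encoder a key $K$ that is uniform on $[1:n^2]$ and independent of the message, the states and the jammer. \emph{The receiver does not know the key.}

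\begin{proposition}\label{prop:key}
Assume \eqref{eq:A}, $\Cr>0$, $\tau>0$ and $0\le R<\Csc+\tau\Cr$. Let $\epsilon>0$ and $n'=\lfloor\tau n\rfloor$. There are strictly causal codes of length $n+n'$ with such a key, $\lceil2^{nR}\rceil$ messages and list size $L^*$, for which
\begin{align*}
\Pr\big\{m\in g(Y^{n+n'})\text{ and }\tfrac1nd(S^n,\hat S^n)\le D^*+2\epsilon\ \big|\ M=m\big\}\to1
\end{align*}
uniformly in $m$ and in the jamming strategy.
\end{proposition}

\subsection{Parameters}
Choose a full-support $Q_X$ and numbers $\theta$, $\delta>0$ and $0<\rho<\Cr$ such that
\begin{align}\label{eq:param}
\theta<\min_{Q_{J|Z}}I(X,S;Y)-H(S),\qquad[R-\theta]^++2\delta<\tau\rho.
\end{align}
Take $\mu$ from Lemma \ref{lem:metric}. Choose $\alpha$ so that the number of triples $\omega=(m,z^n,j^n)$ is at most $2^{\alpha n'}$ for large $n$. Take $N$ from Lemma \ref{lem:confine}, and then $\eta$ from Lemma \ref{lem:credible}. These constants are fixed before any codebook is drawn.

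Call $z^n$ \emph{regular} if $\|P_{z^n}-Q_Z\|\le\eta/2$ and
\begin{align*}
\sum_{i>t}\min_j\E_{z_i,j}[\mu]\ge(n-t)\theta-n\delta/2\quad\text{for all }t\in[0:n].
\end{align*}
By Hoeffding's inequality and a union bound over $t$, $Z^n$ is regular with probability tending to one.

\subsection{Codebook Generation}
\emph{First block.} We use a random tree code with a Fano-type metric, as in joint source--channel sequential decoding \cite{hellman}. A tree $\Xi$ assigns to every node $(m,s^{i-1})$, $i\in[1:n]$, an independent label $x_i(m,s^{i-1})$ drawn from $Q_X$. Let $\Lambda_\Xi(y^n)$ be the set of $(m,s^n)$ such that
\begin{align}\label{eq:list}
\sum_{i>t}\mu\big(x_i(m,s^{i-1}),s_i,y_i\big)\ge(n-t)\theta-n\delta\quad\text{for all }t\in[0:n].
\end{align}

Fix $m$, a regular $z^n$, a jamming sequence $j^n$, and an arbitrary sequence $w^n$ over the alphabet $(\mathcal X\times\mathcal S)^N$. Send $X_i=x_i(m,S^{i-1})$, and consider the events
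\begin{align*}
\mathcal E_1&=\{(m,S^n)\notin\Lambda_\Xi(Y^n)\},\\
\mathcal E_2&=\{|\Lambda_\Xi(Y^n)|>n^{-2}2^{n'\rho}\},\\
\mathcal E_3&=\big\{\|P_{X^n,S^n,z^n,j^n,w^n,Y^n}-Q_XQ_{SZ}P_{j^n,w^n|z^n}W\|>\eta\big\}.
\end{align*}
When we average over the tree, the triples $(X_i,S_i,Y_i)$ are independent, with laws $Q_X(x)Q_{S|Z}(s|z_i)W(y|x,s,j_i)$. Regularity and Hoeffding's inequality show that $\mathcal E_1$ and $\mathcal E_3$ have vanishing probability, uniformly in the fixed data.

For $\mathcal E_2$, condition on $(X^n,S^n,Y^n)$. The labels off the true path remain i.i.d. Consider a prefix $(m',s^t)$ that is not on the true path. The normalization of $\mu$ gives
\begin{align*}
\E\Big[\sum_{s_{t+1},\dots,s_n}\ \prod_{i>t}2^{\mu(x_i(m',s^{i-1}),s_i,Y_i)}\Big]=1.
\end{align*}
Hence the expected number of its extensions that satisfy \eqref{eq:list} is at most $2^{n\delta-(n-t)\theta}$. A wrong pair either has $m'\ne m$, and we take $t=0$, or has $m'=m$ and first differs from $S^n$ at some time $t$. It follows that
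\begin{align*}
\E|\Lambda_\Xi(Y^n)|\le1+2^{n\delta}\big(|\mathcal M|2^{-n\theta}+n|\mathcal S|2^{n[-\theta]^+}\big)\le(3+n|\mathcal S|)2^{n([R-\theta]^++\delta)}.
\end{align*}
By \eqref{eq:param} and Markov's inequality, $\Pr\{\mathcal E_2\}\to0$ uniformly.

There are $2^{O(n)}$ choices of $(m,z^n,j^n,w^n)$. Lemma \ref{lem:keys} therefore gives trees $\xi_1,\dots,\xi_{n^2}$ such that, when $\xi_K$ is used,
\begin{align}\label{eq:uniform}
\max_{m,\ z^n\text{ regular},\ j^n,\ w^n}\Pr\{\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3\}\to0.
\end{align}
We fix these trees.

\emph{Second block.} A \emph{candidate} is a triple $c=(k,m,s^n)$. It determines a pair $(x_c^n,s_c^n)$, where $s_c^n=s^n$ and $x_c^n$ is read from the tree $\xi_k$. The true candidate is $C=(K,m,S^n)$. Put
\begin{align*}
\Lambda=\bigcup\big\{\{k\}\times\Lambda_{\xi_k}(Y^n):\ |\Lambda_{\xi_k}(Y^n)|\le n^{-2}2^{n'\rho}\big\}.
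\end{align*}
Each $\omega=(m,z^n,j^n)$ determines a law of $(C,\Lambda)$. We have $|\Lambda|\le2^{n'\rho}$, and $\Pr\{C=c\}\le n^{-2}\le(n')^{-3/2}$ for large $n$. Apply Lemma \ref{lem:confine} with block length $n'$ to these laws, and fix the resulting codebook.

\subsection{Encoding and Decoding}
\emph{Encoding.} In the first block the encoder follows the tree $\xi_K$. At time $n+1$ it knows $C$, and it sends the codeword of $C$ in the second block.

\emph{Decoding.} The receiver computes $\Lambda$ from the first block and the set $\mathcal A$ of Lemma \ref{lem:confine} from the second. Let $\mathcal I$ consist of those $c\in\mathcal A$ whose pairs are $\eta$-credible among the pairs of $\mathcal A$, with respect to the output of the first block. If $1\le|\mathcal I|\le L^*$, the receiver outputs the messages of $\mathcal I$ and a sequence
\begin{align*}
\hat s^n\in\arg\min_{\tilde s^n\in\hat{\mathcal S}^n}\max_{c\in\mathcal I}d(s_c^n,\tilde s^n).
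\end{align*}
Otherwise it outputs fixed default values.

\subsection{Error Analysis}
Condition on $M=m$ and on the jammer's observation and jamming sequence in both blocks. The key is still uniform, and the states are independent with laws $Q_{S|Z}(\cdot|z_i)$. At the cost of a vanishing probability, we may assume that the observation is regular in the first block and lies in $\mathcal G_{n'}$ in the second.

The set $\mathcal B$ of Lemma \ref{lem:confine} is determined by the conditioning. Let $w^n$ list the pairs $(x_c^n,s_c^n)$, $c\in\mathcal B$, padded to $N$ pairs. This is a fixed sequence, so \eqref{eq:uniform} applies to it. Outside $\mathcal E_1\cup\mathcal E_2$ we have $C\in\Lambda$. Thus, with probability tending to one uniformly,
\begin{align*}
C\in\mathcal A\subseteq\{C\}\cup\mathcal B\quad\text{and }\mathcal E_3\text{ does not occur.}
\end{align*}

On this event, marginalize the two laws in $\mathcal E_3$ over $z$, $j$ and the components of $w$ that do not belong to $\mathcal A\setminus\{C\}$. The second law takes the form \eqref{eq:Psi}, so $C\in\mathcal I$. All members of $\mathcal I$ remain credible after $\mathcal A\setminus\mathcal I$ is deleted, and $|\mathcal I|\le N+1$. By Lemma \ref{lem:credible}, $|\mathcal I|\le L^*$ and the joint type $\pi$ of their state sequences has $r(\pi)\le D^*+\epsilon$.

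Take an optimal kernel $Q_{\hat S|\mathbf S}$ for $\pi$ in \eqref{eq:radius}. Among the $n\pi(\bs)$ positions with state tuple $\bs$, assign each symbol $\hat s$ to a number of positions within one of $n\pi(\bs)Q_{\hat S|\mathbf S}(\hat s|\bs)$. The resulting sequence has distortion at most $nr(\pi)+O(1)$ from every $s_c^n$, $c\in\mathcal I$. The same is then true of the receiver's estimate. Since $C\in\mathcal I$, Proposition \ref{prop:key} follows.

\subsection{Removal of the Key}
Suppose $R>0$ and the criterion is the average error. Divide the messages into groups of size $n^2$. Use the group as the message of Proposition \ref{prop:key} and the position in the group as the key. The key is uniform given the group, except in one incomplete group of vanishing probability.

Suppose instead that $H(S|Z)>0$. Begin with $n_0$ idle channel uses, where $\sqrt n\le n_0=o(n)$. With probability tending to one, $Q_{S|Z}^{n_0}(S^{n_0}|Z^{n_0})\le2^{-n_0H(S|Z)/2}$, while $n^2=2^{o(n_0)}$. By privacy amplification, there is a fixed map $\kappa:\mathcal S^{n_0}\to[1:n^2]$ such that the law of $(\kappa(S^{n_0}),Z^{n_0})$ is within $o(1)$ of the product of the uniform law and $Q_Z^{n_0}$. Put $K=\kappa(S^{n_0})$, and let the receiver ignore the idle outputs. For every message and strategy, the probability in Proposition \ref{prop:key} changes by $o(1)$. This covers the maximal error criterion and the case $R=0$.

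Applying the proposition with a slightly larger rate absorbs the idle uses, and proves Corollary \ref{cor:tail}.

For Theorem \ref{thm:main} with a strictly causal encoder, note that $\Cr\ge\Csc>0$. Choose $R'\in(R,\Csc)$ and a small $\tau>0$ with $(1+\tau)R<R'$. Use the proposition at rate $R'$, with the largest $n$ that fits into the given block length. Estimate the states outside the first block arbitrarily. This adds at most $\tau d_{\max}+o(1)$ to the distortion, and both $\tau$ and $\epsilon$ are arbitrarily small.

\subsection{Causal and Noncausal Encoders}
We use Shannon strategies \cite{shannon}. Let $\mathcal U$ be the set of maps $\mathcal S\to\mathcal X$, and put $W'(y|u,s,j)=W(y|u(s),s,j)$. A strictly causal code for $W'$ is a causal code for $W$.

Every $Q_{X|S}$ is induced by $X=U(S)$ for some $U$ independent of $(S,Z,J)$, and $I(U,S;Y)=I(X,S;Y)$. Thus $\Csc(W')=\Cnc(W)$. Moreover, $W$ and $W'$ have the same confusable laws. In one direction, restrict \eqref{eq:conf} to constant maps. In the other, substitute $x_k=u_k(s_k)$. Hence they have the same $L^*$ and $D^*$, and $L^*$ is finite by Lemma \ref{lem:basic} applied to $W'$. The strictly causal result for $W'$ completes the proof of Theorem \ref{thm:main}.

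\subsection{Proof of Corollary \ref{cor:lossless}}
If $\Pi_2\ne\emptyset$, Theorem \ref{thm:converse} excludes positive rates. Otherwise $L^*=1$ and $D^*=0$, and Theorem \ref{thm:main} gives achievability.

For the converse, let the jammer apply a fixed $Q_{J|Z}$ to each letter. The channel from $(X,S)$ to $Y$ is then memoryless. Fano's inequality, applied to $M$ and to each $S_i$, gives
\begin{align*}
n(R+H(S))\le I(M,S^n;Y^n)+o(n)\le\sum_iI(X_i,S_i;Y_i)+o(n)\le nI(\bar X,\bar S;\bar Y)+o(n).
\end{align*}
Here $(\bar X,\bar S)$ has the time-averaged law of $(X_i,S_i)$, and the last step uses concavity. This law does not depend on $Q_{J|Z}$, and the $o(n)$ term is uniform, so we may minimize over $Q_{J|Z}$. The law has the form $Q_SQ_{X|S}$. For a strictly causal encoder it has the form $Q_SQ_X$.\hfill$\square$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\subsection{Achievability}
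Extract a key $K\in[1:n^2]$ from an initial segment of states, as in Appendix \ref{app:main}. Divide the remaining time into $b$ blocks of length $n$. Each block after the first carries a description of the states $\tilde S^n$ of the previous block. The unestimated last block costs at most $d_{\max}/b$. It is enough to analyze one block with a fixed jamming sequence and a uniform key, since expected distortions add. The key, $\tilde S^n$ and the current states are independent.

Fix $Q_VQ_{U|SV}$ with $I(S;U|V)<\Cr$, and write $\delta_\ell$ for the expectation in \eqref{eq:Delta}. The minimum of an average of $\ell+1$ terms is at least the average of the minima obtained by leaving out one term. Hence $\delta_\ell\le\delta_{\ell+1}$. Let $\phi_\ell(v,u_1,\dots,u_\ell)$ be a minimizer in \eqref{eq:Delta} that is symmetric in the $u_l$. Then
\begin{align}\label{eq:sym}
\E[d(S_1,\phi_\ell(V,U_1,\dots,U_\ell))]=\delta_\ell.
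\end{align}

\emph{Codebook.} Fix a full-support $Q_X$ and sequences $v^n$ with $P_{v^n}\to Q_V$. Choose $\gamma\in(0,1)$ and $\rho<\Cr$ with
\begin{align*}
I(S;U|V)+\gamma+\gamma\log|\mathcal S|<(1-\gamma)\rho.
\end{align*}
Take $N$ from Lemma \ref{lem:confine} with $\alpha=1$, and any $\eta>0$ small enough for Lemma \ref{lem:credible}.

The covering lemma gives a quantizer $\tilde S^n\mapsto U^n$ of rate $I(S;U|V)+\gamma$ such that $P_{v^n,\tilde S^n,U^n}\to Q_VQ_SQ_{U|SV}$ in probability. Randomize it by permuting the positions before quantizing and undoing the permutation afterwards. The permutation is uniform among those that preserve $v^n$. Since $\tilde S^n$ is i.i.d., the resulting pair $(\tilde S^n,U^n)$ is a uniformly permuted copy of the original pair. By Hoeffding's inequality for sampling without replacement,
\begin{align}\label{eq:quant}
\|P_{v^n,w^n,\tilde S^n,U^n}-P_{v^n,w^n}Q_SQ_{U|SV}\|\le\eta
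\end{align}
with probability tending to one, uniformly over sequences $w^n$ with letters in $\mathcal U^N$.

Also draw a pilot sequence of length $n_1=\lceil\gamma n\rceil$ i.i.d.\ from $Q_X$. When it is sent, the event $\mathcal E_3$ of Appendix \ref{app:main}, at length $n_1$, has uniformly vanishing probability. By Lemma \ref{lem:keys}, we can assign a permutation and a pilot to each key so that both statements hold for a uniform key.

\emph{Encoding.} A candidate consists of a key, a quantizer index and a sequence in $\mathcal S^{n_1}$. It determines a description $u_c^n$ and a pilot pair $(x_c^{n_1},s_c^{n_1})$. For large $n$ there are at most $2^{(n-n_1)\rho}$ candidates. The encoder sends the pilot and records the states during it. It then sends the true candidate $C$ with the code of Lemma \ref{lem:confine}, of length $n-n_1$, taking $\Lambda$ to be the set of all candidates. Here $\Pr\{C=c\}\le n^{-2}$, and only one value of $\omega$ is needed.

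\emph{Estimation.} The receiver forms $\mathcal A$, and then the set $\mathcal I$ of candidates whose pilot pairs are $\eta$-credible. Let $\Gamma$ be the joint type of $v^n$ and the descriptions of $\mathcal I$, and let $\Gamma_{-c}$ be its marginal without $c$. The receiver retains $c$ if
\begin{align}\label{eq:indep}
\|\Gamma-\Gamma_{-c}\,Q_{U|V}\|\le\eta,
\end{align}
where $Q_{U|V}$ generates the coordinate $c$. If $\ell\ge1$ candidates are retained, it applies $\phi_\ell$ to their descriptions letter by letter. Otherwise it outputs a default sequence.

\emph{Analysis.} As in Appendix \ref{app:main}, with probability tending to one we have $C\in\mathcal I\subseteq\{C\}\cup\mathcal B$ and $|\mathcal I|\le L^*$. The set $\mathcal B$ is fixed by the jamming sequence. We may therefore also assume \eqref{eq:quant} with $w^n$ listing the descriptions of $\mathcal B$. Marginalizing \eqref{eq:quant} shows that $C$ is retained.

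Inequality \eqref{eq:indep} survives the deletion of candidates other than $c$. Apply it in turn to the $\ell-1$ wrong candidates that are retained. Their joint type with $v^n$ is then within $(\ell-1)\eta$ of $P_{v^n}Q_{U|V}^{\ell-1}$. By \eqref{eq:quant}, the joint type of $v^n$, $\tilde S^n$ and all retained descriptions, with the true one first, is within $\ell\eta+o(1)$ of the law of $(V,S_1,U_1,\dots,U_\ell)$. By \eqref{eq:sym}, the distortion is at most
\begin{align*}
\delta_{L^*}+L^*\eta\,d_{\max}+o(1).
\end{align*}
Let $\eta\to0$ and $b\to\infty$, and optimize the test channel. Continuity of $\Delta_{L^*}$ at $\Cr$ gives the first claim.

\subsection{Converse}
Let $\ell=L^*$. Use the attack of Appendix \ref{app:converse} with uniform $\lambda$, $\pi=Q_S^\ell$ and a $\widetilde W$ that does not depend on $\bs$, as Lemma \ref{lem:basic} allows. Under \eqref{eq:joint}, the pairs $(S_l^n,X_l^n)$ are i.i.d., and $Y^n$ is conditionally independent of the states given all the inputs. The distortion is therefore at least
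\begin{align*}
\frac1n\sum_{i=1}^n\E\Big[\min_{\hat s}\frac1\ell\sum_l\E[d(S_{l,i},\hat s)\mid X_l^n]\Big].
\end{align*}
This is the expectation in \eqref{eq:Delta} when $V$ is a uniform time index, $S=S_V$ and $U=X^n$. Since the states are independent,
\begin{align*}
I(S;U|V)=\frac1n\sum_iI(S_i;X^n)\le\frac1nI(S^n;X^n)\le\log|\mathcal X|.
\end{align*}
This proves the second claim.

Finally, let $\Delta_\ell^{(k)}$ be the function \eqref{eq:Delta} for a state made of $k$ i.i.d.\ samples. Appending a uniform sample index to $V$, as above, gives $\Delta_\ell^{(k)}(k\rho)\ge\Delta_\ell(\rho)$. Applying one test channel to each sample gives the reverse inequality. This is the identity used in Section \ref{sec:examples}.\hfill$\square$

\end{document}
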